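\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mN}{\mathcal N}
\newcommand{\mL}{\mathcal L}
\newcommand{\mF}{\mathcal F}
\newcommand{\mP}{\mathcal P}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\mG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\wZ}{\widehat Z}
\newcommand{\wV}{\widetilde V}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Bayesian Feature Learning with Deep Shaped Networks:\\ Exact Transitions at Effective Depth $\log^2N_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

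\begin{document}
\maketitle

\begin{abstract}
We give a rigorous, non-perturbative analysis of Bayesian inference for a single-index target with a deep fully connected network. The nonlinearity is $\phi(t)=t+g(t)/\sqrt L+h(t)/L$, a class that contains smoothed versions of the shaped ReLU. The width $N$, depth $L$, dataset size $P$ and input dimension $N_0$ diverge together, with $L\approx N_0^{\alpha}$ and $N/L\approx N_0^\gamma$ for any $\alpha>0$ and $\gamma>1$. In particular, $P$ may be any power of $N_0$. We prove the following.
\begin{itemize}
\item The prior probability of approximating a target of degree $n$ is
\[
\exp\Big[-\Big(\frac{b_n^2}{4}+o(1)\Big)\frac NL\log^2N_0\Big],\qquad b_n=\big(1-\max\{\gamma/n,\ \gamma-2\alpha\}\big)_+ .
\]
\item In the high temperature limit, the evidence and predictive posterior have closed forms for every square integrable link function. The posterior learns a truncation of the link, and the degree of truncation increases through explicit first-order transitions. When $L\geq N^{1/3}$, a network that has learned a finite degree $n>\gamma$ amplifies the relevant input direction at a constant, explicit rate across its layers.
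\item At fixed temperature per sample, a target with $b_n>0$ is learned when the effective depth $LP/N$ exceeds the scale $\log^2N_0$, and not before.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A kernel method with a rotation-invariant kernel needs about $N_0^n$ samples to learn a polynomial of degree $n$ on $\R^{N_0}$, even if that polynomial depends on a single direction \cite{GMMM21}. A neural network can do better by changing its hidden representation. We would like to know when a given architecture does this, what it then learns, and how the work is shared among its layers.

For Bayesian inference at large depth, Hanin and Zlokapa identified the \emph{effective depth} $LP/N$ as the parameter governing the departure from a kernel method. They solved deep linear networks exactly \cite{HZ23} and computed the first order in $LP/N$ for networks with a shaped cubic nonlinearity \cite{HZ24}. The latter article lists three open problems: to go beyond perturbation theory, to treat other shaped nonlinearities, including ones that are not odd, and to allow $P$ to be a power of $N_0$ larger than one. Hanin and Jiang \cite{HJ26} have since treated general shaped activations, again to first order in $LP/N$ and with $P<N_0$.

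This article addresses the three problems together, for targets that depend on one unknown direction. We find that perturbation theory around the kernel regime does not reach the scale at which a sufficiently deep network outperforms the kernel on such targets. That scale is
\[
\frac{LP}{N}\ \asymp\ \log^2N_0,
\]
and at high temperature the model can be solved exactly there. All results concern the finite network, with no sequential limits.

\subsection{Informal Overview of Results}

Write $d=N_0$. Let the inputs be standard Gaussian and let the target be $F(\ip ux)$ for a unit vector $u$. Let $L\approx d^\alpha$ and $N/L\approx d^\gamma$. Precise statements are in \S\ref{sec:results}.

\begin{itemize}
\item \textbf{The prior cost of a feature.} The negative log prior probability of approximating a link of degree $n$ is $\frac14b_n^2(N/L)\log^2d$ to leading order, whatever the choice of $g$ and $h$ (Theorem \ref{thm:prior}).

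The formula has a simple explanation. The coordinate $\ip ux$ carries a fraction $1/d$ of the input variance. Multiplying this fraction by $d^{b}$ over $L$ layers costs $\frac14b^2(N/L)\log^2d$. Its $n$th power then has variance $d^{-n(1-b)}$, and the last layer can read this out cheaply if $n(1-b)<\gamma$. Alternatively, a few specialized neurons can compute the link cheaply if $1-b<\gamma-2\alpha$. The main point of the proof is that no other arrangement of the weights is cheaper.

\item \textbf{Exact evidence and posterior.} Let $\beta\ll P$ be the inverse temperature, which acts as the effective number of samples, and suppose $L\beta/N=\kappa\log^2d$. The posterior converges to the degree $n$ Hermite truncation $F_{\le n}$ of $F$, where $n$ minimizes
\[
\frac12\|F-F_{\le n}\|^2+\frac{b_n^2}{4\kappa}.
\]
The minimum value gives the log evidence (Theorem \ref{thm:post}).
\begin{quote}
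\underline{Takeaway}: At effective depth of order $\log^2d$, the network acquires higher degrees of the target in discontinuous steps.
\end{quote}

\item \textbf{What the layers learn.} When $L\geq N^{1/3}$ and a finite degree $n>\gamma$ is learned, the squared sensitivity of layer $\ell$ to the direction $u$ is $d^{-1+b_n\ell/L+o(1)}$ under the posterior.
\begin{quote}
\underline{Takeaway}: Equal stretches of depth amplify the relevant direction by equal powers of $d$.
\end{quote}

\item \textbf{Sample complexity is not monotone in depth.} Suppose the temperature per sample is fixed and the readout variance tends to zero, however slowly. Up to factors $d^{o(1)}$, learning a link of degree $n$ takes
\[
\min\big\{d^n,\ \sqrt{NLd},\ N/L\big\}
\]
samples (Theorem \ref{thm:fixed}).
\begin{quote}
\underline{Takeaway}: For targets of high degree, depth hurts until $L\approx(N/d)^{1/3}$ and helps afterwards. Below this depth the network can beat the kernel even though $LP/N\to0$.
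\end{quote}
\end{itemize}

\section{Statement of Results and Relation to Prior Work}

\subsection{Definitions}

\subsubsection{Model: Shaped Neural Networks}

For $x\in\R^d$ set
\begin{equation}\label{eq:model}
\Phi_0(x)=\frac{x}{\sqrt d},\qquad
\Phi_\ell(x)=\frac1{\sqrt N}\,\phi\big(W^{(\ell)}\Phi_{\ell-1}(x)\big)\in\R^N,\qquad
f(x)=\ip{w}{\Phi_L(x)}.
\end{equation}
The nonlinearity acts entrywise and is given by
\[
\phi(t)=t+s\,g(t)+s^2h(t),\qquad s:=L^{-1/2}.
\]
The functions $g,h$ are fixed and smooth, and each of their derivatives of order at least one is bounded. We assume that $g$ is even, non-negative, non-constant, and non-decreasing on $[0,\infty)$. The shaped ReLU of \cite{LNR22,ZBM22} corresponds to $g(t)\propto|t|$. Our assumptions hold for its usual smoothings, obtained by subtracting $t/2$ from the GELU, SiLU or softplus function.

All limits are taken as $d\to\infty$ with
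\begin{equation}\label{eq:scaling}
L=d^{\alpha+o(1)},\qquad N/L=d^{\gamma+o(1)},\qquad \alpha>0,\quad\gamma>1 .
\end{equation}
Constants $C,c>0$ do not depend on $d$ and may change from line to line.

\subsubsection{Data}

Fix $F\in L^2(\mN(0,1))$ and a unit vector $u\in\R^d$. The training data are
\[
x_\mu\sim\mN(0,I_d),\qquad y_\mu=F(\ip u{x_\mu})+\sigma\xi_\mu,\qquad \xi_\mu\sim\mN(0,1),\qquad\mu=1,\dots,P,
\]
with all $x_\mu,\xi_\mu$ independent. We identify a function of one variable with its composition with $x\mapsto\ip ux$. Let $F_{\le n}$ be the orthogonal projection of $F$ onto polynomials of degree at most $n$. Put $F_{\le\infty}=F$ and $F_{>n}=F-F_{\le n}$.

We write $|\cdot|$ for the Euclidean norm, $\E_x$ for the average over a fresh input, and
\[
\|f\|^2=\E_xf(x)^2,\qquad \dist(f,f')=\E_x\min\{|f(x)-f'(x)|,1\}.
\]

\subsubsection{Prior, Likelihood, Posterior}

Under the prior $\Pi$, all weights are independent, with $W^{(\ell)}_{ij}\sim\mN(0,1)$ and $w_i\sim\mN(0,\omega)$. The standard choice is $\omega=1$. We allow any $\omega\in(0,1]$ with $\omega=d^{-o(1)}$. With the normalization of \cite{HZ24}, the loss, evidence and posterior are
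\[
\mL(f)=\frac1{2P}\sum_{\mu=1}^P\big(f(x_\mu)-y_\mu\big)^2,\qquad
Z_\beta=\E_\Pi\, e^{-\beta\mL(f)},\qquad
d\Pi_\beta=Z_\beta^{-1}e^{-\beta\mL(f)}\,d\Pi .
\]
Let $\lambda=\beta/P$ be the inverse temperature per sample. The noise level $\sigma\ge0$ may depend on $d$. We assume throughout that, for a fixed $c_0\in(0,1]$,
\begin{equation}\label{eq:temper}
\lambda\sigma^2\le1-c_0 .
\end{equation}
Thus the noise variance $1/\lambda$ in the likelihood exceeds the true one by a fixed factor, which may be close to one.

A limit \emph{under the posterior} is a limit in probability with respect to the data, a sample from $\Pi_\beta$, and a fresh input $x$. In particular, $\dist(f,F_*)\to0$ under the posterior means that the predictive posterior at a typical test point $x$ concentrates at $F_*(\ip ux)$.

\subsection{Results}\label{sec:results}

Define
\begin{equation}\label{eq:bn}
\Lambda=\frac NL\log^2d,\qquad b_0=0,\qquad b_n=\big(1-\max\{\gamma/n,\ \gamma-2\alpha\}\big)_+\quad(1\le n\le\infty).
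\end{equation}
The $b_n$ increase to $b_\infty$, and $b_1=0$. If $L\ge N^{1/3}$, then $b_n=(1-\gamma/n)_+$.

\subsubsection{Prior Probability of a Target}

\begin{theorem}[Prior]\label{thm:prior}
Let $n\ge1$ and $\|F_{>n}\|<\delta<\|F_{>n-1}\|$. Then
\[
\lim_{d\to\infty}\ -\frac1\Lambda\log\Pi\big(\|f-F\|\le\delta\big)=\frac{b_n^2}4 .
\]
\end{theorem}

\subsubsection{Evidence and Posterior at High Temperature}

For $\kappa>0$ and $n\in\{0,1,\dots,\infty\}$ let
\[
\mF_\kappa(n)=\frac12\|F_{>n}\|^2+\frac{b_n^2}{4\kappa}.
\]
The minimum over $n$ is attained, since $\mF_\kappa(n)\to\mF_\kappa(\infty)$.

\begin{theorem}[Evidence and posterior]\label{thm:post}
Suppose that $\beta/P\to0$ and $L\beta/(N\log^2d)\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(i)] In probability,
\[
-\frac1\beta\log Z_\beta-\mL(F)\ \longrightarrow\ \min_{0\le n\le\infty}\mF_\kappa(n).
\]
\item[(ii)] Suppose all minimizers $n$ give the same function $F_{\le n}$, which is the case for all but countably many $\kappa$. Then $\dist(f,F_{\le n})\to0$ under the posterior.
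\item[(iii)] Suppose the minimizer $n$ is unique, with $\gamma<n<\infty$ and $\gamma/n>\gamma-2\alpha$. Then for each $\tau\in(0,1)$, under the posterior,
\[
\log_d\big|\Phi_{\lfloor\tau L\rfloor}(x+u)-\Phi_{\lfloor\tau L\rfloor}(x)\big|^2\ \longrightarrow\ -1+\tau b_n .
\]
\end{enumerate}
\end{theorem}

The term $\mL(F)=\frac{\sigma^2}{2P}\sum_\mu\xi_\mu^2$ does not depend on the model. Theorem \ref{thm:post} reduces the learning curve to a minimization over one integer, with the following consequences.

\begin{corollary}[Learning curves]\label{cor:curves}
In Theorem \ref{thm:post}, assume $L\ge N^{1/3}$.
\begin{enumerate}
\item[(i)] For small $\kappa$, the posterior converges to $F_{\le\lfloor\gamma\rfloor}$.
\item[(ii)] If $F$ is the normalized Hermite polynomial of degree $n>\gamma$, the limit of the posterior jumps from $0$ to $F$ at $\kappa=\frac12(1-\gamma/n)^2$.
\item[(iii)] Suppose $\|F_{>n}\|^2\asymp n^{-k}$. If $k>1$, there are infinitely many transitions, and the squared error of the limiting predictor is of order $\kappa^{-k/(k-1)}$ as $\kappa\to\infty$. If $k\le1$, the posterior converges to $F$ for all sufficiently large $\kappa$.
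\end{enumerate}
\end{corollary}

For non-integer $\gamma$, part (i) is the truncation found by kernel regression with $d^\gamma$ samples \cite{GMMM21}. In part (iii), the link $\max(t,0)$ has $k=3/2$, so its error decays like $\kappa^{-3}$. The link $\operatorname{sign}(t)$ has $k=1/2$, so it is learned completely at finite $\kappa$.

\subsubsection{Sample Complexity at Fixed Temperature}

Let
\[
\rho_n=\min\Big\{n,\ \frac{1+\gamma}2+\alpha,\ \gamma\Big\},\qquad\text{so that}\qquad \min\{d^n,\sqrt{NLd},N/L\}=d^{\rho_n+o(1)}.
\]

\begin{theorem}[Fixed temperature]\label{thm:fixed}
Let $\lambda>0$ and $\sigma$ be fixed. Let $F$ be a polynomial of degree $n\ge2$, and let $P=d^{\rho+o(1)}$ with $\rho>0$. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Suppose that $b_n>0$ and $LP/N\le c\log^2d$, or else that $\rho<\rho_n$. Then $\dist(f,F)\ge c$ under the posterior with probability tending to one.
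\item[(ii)] Suppose that $LP/(N\log^2d)\to\infty$, or else that $\rho>\rho_n$ and $\omega\to0$. Then $\dist(f,F)\to0$ under the posterior.
\end{enumerate}
\end{theorem}

\subsection{Review of Literature}

The closest results at large depth are \cite{HZ23,HZ24,HJ26}, described in the Introduction. The first is exact but concerns linear networks. The other two expand around $LP/N=0$, and \cite{HJ26} takes $N,L\to\infty$ before $P\to\infty$ using the covariance SDE of \cite{LNR22}. The constant $1/4$ in Theorem \ref{thm:prior} reflects the log-normal law for products of random matrices \cite{HN20}: for Gaussian factors, the log squared norm of a propagated vector has variance about $2L/N$.

The closest work in spirit is that of Rubin, Davidovich and Ringel \cite{RDR25}. They bound sample complexity by the prior probability of alignment with the target. At fixed depth they estimate this probability heuristically by comparing three patterns: lazy layers, Gaussian amplification of a feature, and specialized neurons. They also state the rule that amplifying a feature by $D$ amplifies its $n$th power by $D^n$. Our construction in \S\ref{sec:lower} is a rigorous large-depth version of these patterns. The matching bound in \S\ref{sec:upper}, which covers all configurations of the weights, is what makes the resulting formulas exact.

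At fixed depth, first-order transitions to specialization were derived by methods of statistical physics in \cite{RSR24,B26}. When width, dimension and sample size are proportional, Bayes-optimal learning of a random deep network reduces to a linear model \cite{CKZ23,CTBB25}. Large deviations in the width, at fixed depth and input dimension, are studied in \cite{ABH26,PTZ26}.

The high temperature limit is classical in the statistical mechanics of learning \cite{SST92}. Under \eqref{eq:temper}, the passage from prior mass to posterior consistency that we use for Theorem \ref{thm:fixed}(ii) is the standard argument for fractional posteriors \cite{BPY19}.

\subsection{Limitations}

\begin{itemize}
\item \textbf{Temperature.} The exact evidence requires $\beta/P\to0$, although the convergence may be arbitrarily slow. At fixed $\beta/P$ we find the scale of the transition but not its constant. We do not treat $\lambda\sigma^2\ge1$ or zero temperature.
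\item \textbf{Nonlinearities.} We use smoothness and bounded derivatives. This excludes the exact shaped ReLU and the cubic of \cite{HZ24}. The bounds of \S\ref{sec:upper} remain valid for $g=0$, that is, for $\phi(t)=t+h(t)/L$, but we do not claim that they are sharp there.
\item \textbf{Targets and algorithms.} We treat one relevant direction and Gaussian inputs. We make no claim about the time needed to sample from the posterior.
\end{itemize}

\section{Computing the Prior: Finite Differences}\label{sec:upper}

This section shows that a network drawn from the prior is, with overwhelming probability, close to a polynomial of low degree along a given short segment. Write $\Delta_v f(x)=f(x+v)-f(x)$, and for $n\geq1$ let
\[
p_n=\sup_{x\in\R^d,\ 0<|v|\le1}\Pi\big(|\Delta_v^nf(x)|>1/\log d\big).
\]

\begin{proposition}\label{prop:upper}
Fix $n\ge1$.
\begin{enumerate}
\item[(a)] $p_n\le\exp[-(b_n^2/4-o(1))\Lambda]$.
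\item[(b)] If $0<\rho<\rho_n$, then $p_n\le\exp(-d^\rho)$ for large $d$.
\item[(c)] Suppose $n>\gamma$ and $\gamma/n>\gamma-2\alpha$. For each $\tau\in(0,1)$ and $\zeta>0$ there is $c>0$ such that, for large $d$ and all $x$,
\[
\Pi\Big(|\Delta_u^nf(x)|>\tfrac1{\log d},\ \ \big|\log_d|\Delta_u\Phi_{\lfloor\tau L\rfloor}(x)|^2+1-\tau b_n\big|>\zeta\Big)\le e^{-(b_n^2/4+c)\Lambda}.
\]
\end{enumerate}
\end{proposition}

\subsection{A Single Layer}

We first need a chain rule for finite differences that remains useful when the increments are large.

\begin{lemma}\label{lem:chainrule}
Let $\psi$ have bounded continuous derivatives of orders $1,\dots,j$. For real numbers $z_0,\dots,z_j$, write $\Delta^iz$ for the $i$th forward difference at index $0$. Then
\[
|\Delta^j\psi(z)|\le C|\Delta^jz|+C\sum_{i=1}^{j-1}\min\big\{|\Delta^iz|,\ |\Delta^iz|^{j/i}\big\},
\]
where $C$ depends only on $j$ and the bounds on the derivatives.
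\end{lemma}

\begin{proof}
Since $\psi$ is Lipschitz, $|\Delta^j\psi(z)|\le C\max_{1\le i\le j}|\Delta^iz|$. This suffices if $j=1$ or if $r:=\max_{1\le i<j}|\Delta^iz|^{1/i}>1$.

Suppose $r\le1$, and let $\tilde z(t)=\sum_{i=0}^{j-1}\binom ti\Delta^iz$. Then $\tilde z(k)=z_k$ for $k<j$, and $|\tilde z(j)-z_j|=|\Delta^jz|$. On $[0,j]$ we have $|\tilde z^{(k)}|\le Cr^k$ for $1\le k\le j$. Fa\`a di Bruno's formula gives $|(\psi\circ\tilde z)^{(j)}|\le Cr^j$ there. Hence $|\Delta^j\psi(z)|\le Cr^j+C|\Delta^jz|$.
\end{proof}

Fix $x$ and $v$, and for $1\le j\le n$ let
\[
X_j(\ell)=|\Delta_v^j\Phi_\ell(x)|^2 .
\]
Then $0<X_1(0)\le1/d$ and $X_j(0)=0$ for $j\ge2$. For large $L$ the function $\phi$ is strictly increasing, so $X_1(\ell)>0$ almost surely.

Fix $q\in(0,sN]$ and put $\chi=C_1q/(NL)$, where $C_1$ is a large constant. For large $d$ we have $\chi\le1$. Define
\[
M_j(\ell)=\max\Big\{\max_{i\le j}X_i(\ell)^{j/i},\ \ \chi\max_{i<j}X_i(\ell)\Big\},\qquad
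R_j(\ell)=1+\frac{X_j(\ell)-X_j(\ell-1)}{M_j(\ell-1)} .
\]
The term containing $\chi$ accounts for the few neurons whose weights are atypically large. Since $X_j\le M_j$, we have $R_j\ge0$ and
\begin{equation}\label{eq:step}
X_j(\ell)\le R_j(\ell)\,M_j(\ell-1),
\end{equation}
with equality when $j=1$.

\begin{lemma}\label{lem:layer}
If $C_1$ is large enough, then for large $d$ and all $p\in[0,q]$,
\[
\E_\Pi\big[R_j(\ell)^p\ \big|\ W^{(1)},\dots,W^{(\ell-1)}\big]\le\exp\Big[\frac{Cp}L+(1+Cs)\frac{p^2}N\Big].
\]
The constants do not depend on $x,v,q$ or $\ell$.
\end{lemma}

\begin{proof}
Condition on the earlier layers and write $X_i=X_i(\ell-1)$, $M=M_j(\ell-1)$. Let $z_k$ be the pre-activation of one neuron of layer $\ell$ at the input $x+kv$. The vector $z$ is a centered Gaussian, and $\Delta^iz=\sqrt{X_i}\,\xi_i$ for standard Gaussians $\xi_i$, which may be correlated. The variable $R_j(\ell)-1$ is the average of $N$ independent copies of
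\[
U=\frac{(\Delta^jz+sB)^2-X_j}{M},\qquad B=\Delta^j(g+sh)(z).
\]
The two entries of the minimum in Lemma \ref{lem:chainrule} give
\begin{equation}\label{eq:B}
\frac{B^2}M\le C\Big(\xi_j^2+\sum_{i<j}|\xi_i|^{2j/i}\Big),\qquad
\frac{B^2}M\le C\Big(\xi_j^2+\frac1\chi\sum_{i<j}\xi_i^2\Big).
\end{equation}
Since $g$ is even, the symmetry $z\mapsto-z$ gives $\E[\Delta^jz\,\Delta^jg(z)]=0$. The first bound in \eqref{eq:B} also holds with $\Delta^jh(z)$ in place of $B$. Using $X_j\le M$, we obtain
\[
\E U\le Cs^2,\qquad \E U^2\le2+Cs,\qquad \E U^6\le C .
\]
Put $t=p/N$, so that $t\le s$ and $ts^2/\chi\le1/C_1$. The second bound in \eqref{eq:B} gives
\[
2t|U|\le Cs(1+\xi_j^2)+\frac C{C_1}\sum_{i<j}\xi_i^2,
\]
with $C$ independent of $C_1$. For large $C_1$, H\"older's inequality yields $\E e^{2t|U|}\le C$. By Taylor's theorem and the Cauchy--Schwarz inequality,
\[
\E e^{tU}\le1+t\,\E U+\tfrac12t^2\,\E U^2+t^3\,\E\big[|U|^3e^{t|U|}\big]\le1+Cts^2+(1+Cs)t^2 .
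\]
The lemma follows because $R^p\le e^{p(R-1)}$.
\end{proof}

\subsection{Derivation of Proposition \ref{prop:upper}}

We iterate \eqref{eq:step} backwards from $j_L=n$. Given $j_\ell$, the positive number $M_{j_\ell}(\ell-1)$ equals one of
\[
X_{i}(\ell-1)^{j_\ell/i}\quad(i\le j_\ell),\qquad\qquad \chi X_i(\ell-1)\quad(i<j_\ell).
\]
Set $j_{\ell-1}=i$, and in the second case call the step \emph{marked}. We end at $j_0=1$, since the other $X_j(0)$ vanish.

A \emph{chain} is a sequence $1=j_0\le\dots\le j_L=n$ with some of its strict increases marked. There are at most $(2L+1)^n$ chains. Given a chain, put $m_L=1$, and let $m_{\ell-1}=m_\ell$ at a marked step and $m_{\ell-1}=m_\ell\,j_\ell/j_{\ell-1}$ otherwise. Then $1\le m_\ell\le m_0\le n$. If no step is marked, then $m_\ell=n/j_\ell$. Define
\[
S=\sum_{\ell=1}^L\frac{m_\ell}{m_0}\log_dR_{j_\ell}(\ell).
\]
For the chain produced by the iteration we have $X_n(L)\le d^{\,m_0(S-1)}$, with an extra factor $\chi$ on the right if some step is marked. So if $X_n(L)\ge T$ for some $T\in(0,1]$, there is a chain for which
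\begin{equation}\label{eq:S}
S\ \ge\ \begin{cases}1+\frac1n\log_dT&\text{if it has no marked step},\\[2pt] 1+\min\{0,\log_d(T/\chi)\}&\text{otherwise.}\end{cases}
\end{equation}
For any fixed chain and deterministic $\pi_\ell\in[0,q]$, Lemma \ref{lem:layer} gives
\begin{equation}\label{eq:mgf}
\E_\Pi\prod_{\ell=1}^LR_{j_\ell}(\ell)^{\pi_\ell}\le\exp\Big[Cq+\frac{1+Cs}N\sum_{\ell=1}^L\pi_\ell^2\Big].
\end{equation}
Finally, given the hidden weights, $\Delta_v^nf(x)\sim\mN(0,\omega X_n(L))$. Therefore
\begin{equation}\label{eq:readout}
\Pi\big(|\Delta_v^nf(x)|>1/\log d,\ X_n(L)<T\big)\le2\exp\Big[-\frac1{2T\log^2d}\Big].
\end{equation}
The number of chains is polynomial in $d$, so the union bound over chains does not affect any of the estimates below.

\medskip\noindent\textbf{Part (a).} We may assume $b_n>0$. Take $q=(N/L)\log d$ and $T=(L/N)\log^{-5}d$. The bound \eqref{eq:readout} is $2e^{-\Lambda\log d/2}$, which is negligible. Up to $o(1)$, the two thresholds in \eqref{eq:S} are
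\begin{equation}\label{eq:thresholds}
1-\gamma/n\qquad\text{and}\qquad\min\{1,\ 1-\gamma+2\alpha\}.
\end{equation}
Both are at least $b_n$. Since $q\log d=\Lambda$, the bound \eqref{eq:mgf} gives $\E_\Pi e^{p\Lambda S}\le e^{(p^2+o(1))\Lambda}$ for $p\in[0,1]$. Markov's inequality with $p=b_n/2$ proves (a).

\medskip\noindent\textbf{Part (b).} Take $q=d^\rho$ and $T=d^{-\rho}\log^{-3}d$. Up to $o(1)$, the thresholds in \eqref{eq:S} are $1-\rho/n$ and $\min\{1,1+\gamma+2\alpha-2\rho\}$. Both are positive. Since $\rho<\gamma$, the bound \eqref{eq:mgf} gives $\E_\Pi e^{qS\log d}\le e^{Cq}$. Markov's inequality and \eqref{eq:readout} yield $p_n\le e^{-cq\log d}$.

\medskip\noindent\textbf{Part (c).} Take $v=u$, and $q,T$ as in (a). Write $b=b_n=1-\gamma/n$ and $k=\lfloor\tau L\rfloor$. We show that each type of chain contributes a rate strictly larger than $b^2/4$.

For chains with a marked step, the second threshold in \eqref{eq:thresholds} is some $b'\in(b,1]$. The argument for (a) gives the rate $b'^2/4$.

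For unmarked chains with $j_k\ge2$, the weights $m_\ell/m_0=1/j_\ell$ are at most $1/2$ for $\ell>k$. Markov's inequality with $p=b/2$ gives the rate
\[
\frac{b^2}2-\frac{b^2}4\Big(\tau+\frac{1-\tau}4\Big)>\frac{b^2}4 .
\]

For unmarked chains with $j_k=1$, split $S=S'+S''$ into the terms $\ell\le k$ and $\ell>k$. Then $S'=1+\log_dX_1(k)$. On the event in question we have $S\ge b-o(1)$, and either $S'\ge\tau b+\zeta$ or $S''\ge(1-\tau)b+\zeta-o(1)$. By \eqref{eq:mgf},
\[
\E_\Pi e^{\Lambda(p'S'+p''S'')}\le e^{(\tau p'^2+(1-\tau)p''^2+o(1))\Lambda},\qquad p',p''\in[0,1].
\]
Take $(p',p'')=(b/2+r,b/2)$ in the first case and $(b/2,b/2+r)$ in the second. The resulting rate is at least $b^2/4+r\zeta-r^2$, which exceeds $b^2/4$ for small $r>0$. \qed

\subsection{From Differences to Polynomials}

Let $r$ be uniform on $[0,1]$. For $n\ge0$ define
\[
\mP_n=\Big\{f:\ \E_{x,r}\min\{|\Delta_{ru}^{n+1}f(x)|,1\}\le2/\log d\Big\}.
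\]
These functions behave like polynomials of degree at most $n$ in the direction $u$. If $f\notin\mP_{n-1}$, then $|\Delta^n_{ru}f(x)|>1/\log d$ with $(x,r)$-probability at least $1/\log d$. By Markov's inequality,
\begin{equation}\label{eq:notflat}
\Pi(f\notin\mP_{n-1})\le p_n\log d .
\end{equation}

\begin{lemma}\label{lem:soft}
Let $f_d\in\mP_n$. Suppose $\tilde f_d$ is bounded in $L^2$ and agrees with $f_d$ outside a set of inputs of probability $o(1)$. Then $\E_x[\tilde f_dF_{>n}]\to0$.
\end{lemma}

\begin{proof}
The translate of $\mN(0,I_d)$ by a vector of length at most $n+1$ has a density with respect to $\mN(0,I_d)$ that is bounded in $L^2$, uniformly in $d$. Hence $\Delta_{ru}^{n+1}\tilde f_d(x)\to0$ in probability. On each slab $|\ip ux|\le K$ these differences are bounded in $L^2$, so they tend to zero in $L^1$.

Let $\bar f_d(t)=\E_x[\tilde f_d\mid\ip ux=t]$. It follows that $\Delta_r^{n+1}\bar f_d(t)\to0$ in $L^1([-K,K]\times[0,1])$. Every weak limit point $\bar f$ of the bounded sequence $\bar f_d$ therefore satisfies $\Delta_r^{n+1}\bar f(t)=0$ for almost every $(t,r)$. Pair this identity with a test function, divide by $r^{n+1}$, and let $r\to0$. We find that $\bar f^{(n+1)}=0$ as a distribution. So $\bar f$ is a polynomial of degree at most $n$, and it is orthogonal to $F_{>n}$.
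\end{proof}

\section{Computing the Prior: Amplifying a Feature}\label{sec:lower}

We now construct networks that attain the bound of Proposition \ref{prop:upper}.

\begin{proposition}\label{prop:lower}
Let $n\geq 1$ and let $F_*$ be a polynomial of degree at most $n$. Suppose that $b\in[0,1)$ and $\rho\in(0,\gamma)$ satisfy at least one of
\[
\text{\rm(A)}\quad 1-b<\rho/n,\qquad\qquad\text{\rm(B)}\quad1-b<2\rho-\gamma-2\alpha .
\]
For every $\delta>0$ there is $C$ such that, for large $d$,
\[
-\log\Pi\big(\|f-F_*\|\le\delta\big)\le(1+\delta)\frac{b^2}4\Lambda+d^\rho+C\frac NL .
\]
If $\omega\to0$, the last term may be omitted.
\end{proposition}

Every $b\in(b_n,1)$ satisfies (A) or (B) for some $\rho<\gamma$. Since the left side is monotone in $\delta$, we conclude that for each fixed $\delta>0$,
\begin{equation}\label{eq:smallball}
\log\Pi\big(\|f-F_*\|\le\delta\big)\ge-\big(b_n^2/4+o(1)\big)\Lambda .
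\end{equation}

The proof is by a change of measure. We use the following consequence of the data processing inequality: for probability measures $Q,Q_0$ and an event $\mA$,
\begin{equation}\label{eq:entropy}
-\log Q_0(\mA)\le\frac{\KL(Q\,\|\,Q_0)+\log2}{Q(\mA)} .
\end{equation}

\subsection{The Tilted Network}

Fix $\eta\in(0,1/2)$, and let $L_0=\lfloor(1-\eta)L\rfloor$ and $a=d^{b/(2L_0)}-1$. The first $L_0$ layers will amplify the feature $t=\ip ux$. The remaining layers will produce its powers.

Let $G^{(\ell)}$ be independent matrices with iid standard Gaussian entries. Put $e_1(0)=u$ and $e_1(\ell)=N^{-1/2}G^{(\ell)}e_1(\ell-1)$. Let $Q$ be the law of the hidden weights
\[
W^{(\ell)}=G^{(\ell)}\Big(I+a\,\one_{\ell\le L_0}\frac{e_1(\ell-1)e_1(\ell-1)^T}{|e_1(\ell-1)|^2}\Big).
\]
In each of the first $L_0$ layers, each row is stretched by $1+a$ along one direction determined by the earlier layers. The chain rule for relative entropy gives
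\begin{equation}\label{eq:KL}
\KL(Q\,\|\,\Pi)=\frac{NL_0}2\Big((1+a)^2-1-2\log(1+a)\Big)=\frac{1+o(1)}{1-\eta}\cdot\frac{b^2}4\Lambda .
\end{equation}

Let $J=n$ in case (A) and $J=1$ in case (B). For $0\le j\le J$ with $j\ne1$, we define a vector $e_j(\ell)$ that will read $t^j$ from layer $\ell$. It vanishes for $\ell\le L_0$. For $\ell>L_0$, its $i$th entry is given by
\begin{align*}
\sqrt N\,e_0(\ell)_i&=\ip{G_i}{e_0}+s,\\
\sqrt N\,e_j(\ell)_i&=\ip{G_i}{e_j}+s\big(\ip{G_i}{e_{j-1}}\ip{G_i}{e_1}-\ip{e_{j-1}}{e_1}\big),\qquad j\ge2 .
\end{align*}
Here $G_i$ is row $i$ of $G^{(\ell)}$, and the vectors on the right are taken at layer $\ell-1$. These vectors are functions of the hidden weights and do not depend on the input.

For an independent Gaussian input $x$, set
\[
\varepsilon_\ell=d^{-1/2}(1+a)^{\min(\ell,L_0)},\qquad
Y_j(\ell)=\varepsilon_\ell^{-j}\ip{e_j(\ell)}{\Phi_\ell(x)},\qquad V(\ell)=|\Phi_\ell(x)|^2 .
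\]
Thus $Y_1(0)=t$, and $\varepsilon:=\varepsilon_L=d^{-(1-b)/2}$.

Let $\mG_k$ be the event that $|e_1(\ell)|^2\in[1/2,2]$ for all $\ell\le k$, and let $\mG=\mG_L$. The process $|e_1(\ell)|^2$ is a martingale with mean one and final variance $(1+2/N)^L-1\to0$. By Doob's inequality, $Q(\mG)\to1$. In the rest of this section, $\E$ averages over both $Q$ and $x$.

\begin{lemma}\label{lem:ode}
There are constants $V_*,k_0,\dots,k_J>0$ such that, for $\ell\in\{L-1,L\}$ and $0\le j\le J$,
\[
\E\big[\one_\mG|V(\ell)-V_*|^2\big]\to0,\qquad\E\big[\one_\mG|Y_j(\ell)-k_jt^j|^2\big]\to0,\qquad\E\big[\one_\mG|e_j(\ell)|^2\big]\le C .
\]
Also, $\E[\one_{\mG_{L_0}}V(L_0)]\le C$ for large $d$, with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
Stop all processes when $|e_1|^2$ first leaves $[1/2,2]$. For a standard Gaussian $\xi$ define
\[
A(V)=\E h'(\sqrt V\xi),\quad A_0(V)=\E g(\sqrt V\xi),\quad A_2(V)=\E g''(\sqrt V\xi),\quad H(V)=\E g(\sqrt V\xi)^2+2VA(V).
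\]
These functions are locally Lipschitz on $[0,\infty)$, and $A,A_2$ are bounded. For $V>0$ our assumptions on $g$ give $A_0(V)>0$ and $A_2(V)=V^{-1/2}\E[\xi g'(\sqrt V\xi)]>0$.

\emph{Increments.} Condition on $x$ and the first $\ell-1$ layers, and suppose the processes have not been stopped. Quantities without an argument are taken at layer $\ell-1$. The pre-activations of layer $\ell$ are $\ip{G_i}{\widetilde\Phi}$, where $\widetilde\Phi$ is $\Phi_{\ell-1}(x)$ after the stretch. We have
\[
\ip{e_1}{\widetilde\Phi}=\varepsilon_\ell Y_1,\qquad \wV:=|\widetilde\Phi|^2=V+O(a\varepsilon^2)Y_1^2=V+o(1/L)Y_1^2 .
\]
Since $g'$ is odd, Gaussian integration by parts gives the conditional means
\begin{align*}
V(\ell):&\qquad\wV+L^{-1}\big(H(\wV)+O(s(1+\wV))\big),\\
Y_j(\ell):&\qquad Y_j+L^{-1}\big(A(\wV)Y_j+\one_{\ell>L_0}B_j\big),\\
|e_j(\ell)|^2:&\qquad|e_j|^2+L^{-1}O(1+|e_{j-1}|^2),
\end{align*}
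where $e_{-1}=0$ and
\[
B_0=A_0(V)+O\big(s(1+\sqrt V)\big),\qquad B_1=0,\qquad B_j=\big(A_2(V)+O(s)\big)Y_{j-1}Y_1\quad(j\ge2).
\]
Each of the three quantities is an average of $N$ conditionally iid terms. Put $E_1=1$, and $E_j=1+|e_j|+|e_{j-1}|$ for $j\ne1$. By the Marcinkiewicz--Zygmund inequality, for $p\ge2$ their centered parts have conditional $L^p$ norms at most $C_p$ times
\[
N^{-1/2}(1+\wV),\qquad N^{-1/2}\varepsilon_\ell^{-j}E_j(1+\wV)^{1/2},\qquad N^{-1/2}E_j^2,
\]
respectively. The factor $N^{-1/2}\varepsilon_\ell^{-j}$ is $o(L^{-1/2})$ at every step at which $Y_j$ moves. For $j\le1$ this holds because $\gamma>1$. For $j\ge2$ it holds because then $\ell>L_0$ and $n(1-b)<\gamma$.

\emph{Moments.} Suppose the increments of a process $U$ have conditional mean at most $K_\ell/L$ in absolute value, and centered part of conditional $L^p$ norm at most $K_\ell/\sqrt L$, with $K_\ell$ predictable. The inequalities of Burkholder and Minkowski give
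\[
\|U(\ell)\|_{L^p}^2\le C_p\Big(\|U(0)\|_{L^p}^2+\frac1L\sum_{k\le\ell}\|K_k\|_{L^p}^2\Big).
\]
For $V$ we may take $K=C(1+V+Y_1^2)$, and for $Y_1$ we may take $K=C(1+V+Y_1^2)^{1/2}$. Gronwall's inequality then bounds $\|V(\ell)\|_{L^p}^2+\|Y_1(\ell)\|_{L^{2p}}^4$ for every $p\geq 2$, uniformly in $\ell$ and $\eta$ for large $d$. The remaining equations are triangular. The same argument, with H\"older's inequality, bounds all moments of $|e_j|^2$ and then of $Y_j$, successively for $j=0,2,\dots,J$.

\emph{Convergence.} The moment bounds and Doob's inequality show that the martingale parts of $V$ and $Y_j$ tend to zero in probability, uniformly in $\ell$. The same is true of the accumulated error terms in their conditional means. Also $V(0)\to1$ in probability. Apply Gronwall's inequality with $t$ restricted to a compact set. In the time $\tau=\ell/L$, the processes converge uniformly in probability to the solution of
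\begin{align*}
V'&=H(V),&Y_0'&=A(V)Y_0+\one_{\tau>1-\eta}A_0(V),\\
Y_1'&=A(V)Y_1,&Y_j'&=A(V)Y_j+\one_{\tau>1-\eta}A_2(V)Y_{j-1}Y_1\quad(j\ge2),
\end{align*}
with $V=1$, $Y_1=t$ and all other $Y_j=0$ at $\tau=0$. Since $-CV\le H(V)\le C(1+V)$, the solution $V$ stays positive and finite. By induction on $j$, at $\tau=1$ we have $Y_j=k_jt^j$ with $k_j>0$. The moment bounds upgrade convergence in probability to convergence in $L^2$.
\end{proof}

\subsection{Reading Out the Target}

\begin{lemma}\label{lem:decode}
There are $c>0$ and a vector $w_*$, determined by the hidden weights, such that with $Q$-probability tending to one,
\begin{equation}\label{eq:decode}
\|\ip{w_*}{\Phi_L}-F_*\|\le\delta/2,\qquad|w_*|^2\le d^{\rho-c}.
\end{equation}
In case (B) this requires a change to the last layer of $Q$, which adds at most $d^{\rho-c}$ to \eqref{eq:KL}.
\end{lemma}

\begin{proof}
In case (A), write $F_*(t)=\sum_jc_jt^j$ and take $w_*=\sum_jc_jk_j^{-1}\varepsilon^{-j}e_j(L)$. The claim follows from Lemma \ref{lem:ode} and Markov's inequality, since $\varepsilon^{-2n}=d^{n(1-b)}$.

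In case (B), let $\bar g(z)=\E g(z+\sqrt{V_*}\,\xi)$. This function is Lipschitz and $\bar g''(0)>0$, so it is not a polynomial. We use the classical density argument of \cite{LLPS93}. For each $j$, choose $r$ with $\bar g^{(j)}(r)\ne0$. The $j$th difference quotient of $\nu\mapsto\bar g(\nu t+r)$ at $\nu=0$ converges in $L^2$ to $\bar g^{(j)}(r)t^j$. Hence there is a finite sum with
\[
\Big\|F_*-\sum_ic_i\,\bar g(\nu_it+r_i)\Big\|\le\delta/4 .
\]
Let $m=\lceil\varepsilon\sqrt{NL}\rceil$. Then $L\ll m\ll N$ by \eqref{eq:scaling}. For each $i$ reserve $2m$ rows of $W^{(L)}$. Add the vector
\[
\frac{\nu_i}{k_1\varepsilon}\,e_1(L-1)+\frac{r_i}{k_0}\,e_0(L-1)
\]
to $m$ of these rows, and subtract it from the other $m$. Let $w_*$ equal $c_i\sqrt{NL}/(2m)$ on these $2m$ neurons, and zero on unreserved neurons. Since $\E|e_1|^2=1$ and $\E|e_0|^2\le1$, the added relative entropy is $O(m/\varepsilon^2)$. Also $|w_*|^2=O(NL/m)$. Both are $O(\sqrt{NL}/\varepsilon)$, which is at most $d^{\rho-c}$ by (B).

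Given $x$ and the earlier layers, the reserved pre-activations are independent and have the form $z\pm\vartheta_i$, where $z\sim\mN(0,V)$ and $V=V(L-1)$. By Lemma \ref{lem:ode}, $\vartheta_i\to\nu_it+r_i$ in $L^2$ on $\mG$. The linear part of $\phi$ cancels between the two signs. Since $g$ is even, the conditional mean of $\ip{w_*}{\Phi_L(x)}$ is
\[
\sum_ic_i\Big(\E_zg(z+\vartheta_i)+O\big(s(1+|\vartheta_i|+\sqrt V)\big)\Big).
\]
Its conditional variance is at most $CVL/m$. So $\ip{w_*}{\Phi_L(x)}\to\sum_ic_i\bar g(\nu_it+r_i)$ in $L^2$ on $\mG$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Suppressing the Remaining Features}

A Gaussian readout centered at $w_*$ would add a random function of order one to the output. The next lemma shows that this function can be removed at cost $O(N/L)=o(\Lambda)$. Let $\Sigma=\E_x[\Phi_L(x)\Phi_L(x)^T]$.

\begin{lemma}\label{lem:det}
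For large $d$ we have $\E[\one_\mG\tr\Sigma]\le C$ and, for all $z>0$,
\[
\E\big[\one_\mG\log\det(I+z\Sigma)\big]\le C\eta z+C_\eta N/L,
\]
where $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Continue the network linearly after layer $L_0$: let $\widehat\Phi_{L_0}=\Phi_{L_0}$ and $\widehat\Phi_\ell=N^{-1/2}G^{(\ell)}\widehat\Phi_{\ell-1}$. Put $D_\ell=\Phi_\ell-\widehat\Phi_\ell$. For the moment, ignore the change to the last layer in case (B). Since $g$ is even, for $\ell>L_0$ the conditional means of $V(\ell)$ and $|D_\ell|^2$ are at most
\[
V(\ell-1)+\frac CL\big(1+V(\ell-1)\big)\qquad\text{and}\qquad|D_{\ell-1}|^2+\frac CL\big(1+V(\ell-1)+|D_{\ell-1}|^2\big).
\]
Hence $\E[\one_{\mG_{L_0}}V(L)]\le C$ and $\E[\one_{\mG_{L_0}}|D_L|^2]\le C\eta$. The change in case (B) moves $\Phi_L$ by a vector of squared norm at most $C(m/N)\sum_i\vartheta_i^2$, whose mean on $\mG$ is $o(1)$. So both bounds hold on $\mG$ in either case.

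Let $\widehat\Sigma_\ell=\E_x[\widehat\Phi_\ell\widehat\Phi_\ell^T]$. Since $\Sigma\preceq2\widehat\Sigma_L+2\E_x[D_LD_L^T]$,
\begin{equation}\label{eq:detsplit}
\log\det(I+z\Sigma)\le\log\det(I+2z\widehat\Sigma_L)+2z\,\E_x|D_L|^2 .
\end{equation}
Write $\mathcal E_k$ for the $k$th elementary symmetric polynomial in the eigenvalues of a matrix. By the Cauchy--Binet formula, the conditional mean of $\mathcal E_k(\widehat\Sigma_\ell)$ is $\mathcal E_k(\widehat\Sigma_{\ell-1})\prod_{i<k}(1-i/N)$. Moreover $\mathcal E_k\le(\tr)^k/k!$ on positive semidefinite matrices. Given the first $L_0$ layers, the mean of $\det(I+2z\widehat\Sigma_L)$ is therefore at most
\[
\sum_{k\ge0}\frac{(2z\tr\widehat\Sigma_{L_0})^k}{k!}\,e^{-k(k-1)\eta L/(2N)}\le\exp\big[2\eta z\tr\widehat\Sigma_{L_0}+C_\eta N/L\big].
\]
Here we used that $k\log(1/\eta)-k(k-1)\eta L/(2N)\le C_\eta N/L$ for all $k$. Now apply Jensen's inequality, the last assertion of Lemma \ref{lem:ode}, and \eqref{eq:detsplit}.
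\end{proof}

\subsection{Derivation of Proposition \ref{prop:lower}}

Take $z=C_\eta N/(\eta L)$. Let $\mA$ be the set of hidden weights for which \eqref{eq:decode} holds and $\log\det(I+z\Sigma)\le\delta^2z/16$. Lemmas \ref{lem:decode} and \ref{lem:det} give $Q(\mA)\ge1-C\eta/\delta^2-o(1)$. Choose $\eta$ small in terms of $\delta$. By \eqref{eq:entropy} and \eqref{eq:KL},
\[
-\log\Pi(\mA)\le(1+\delta)\frac{b^2}4\Lambda+O(d^{\rho-c}+1).
\]
Fix hidden weights in $\mA$, and let $Q'=\mN(w_*,\omega(I+z\Sigma)^{-1})$. Then
\[
\KL\big(Q'\,\|\,\mN(0,\omega I)\big)\le\frac{|w_*|^2}{2\omega}+\frac12\log\det(I+z\Sigma)\le o(d^\rho)+C\frac NL .
\]
For $w\sim Q'$, the mean of $\|\ip{w-w_*}{\Phi_L}\|^2$ is
\[
\omega\tr\big(\Sigma(I+z\Sigma)^{-1}\big)\le z^{-1}\log\det(I+z\Sigma)\le\delta^2/16 .
\]
So $\|f-F_*\|\le\delta$ with $Q'$-probability at least $3/4$. Applying \eqref{eq:entropy} to the readout and multiplying the two probabilities gives the stated bound.

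If $\omega\to0$, take $z=0$ instead, and replace the determinant condition in $\mA$ by $\tr\Sigma\le\omega^{-1/2}$. Then $Q(\mA)\to1$, and the mean of $\|\ip{w-w_*}{\Phi_L}\|^2$ is at most $\sqrt\omega$. The same argument applies without the term $CN/L$. \qed

\section{Bounds on the Partition Function}

For a deterministic set $\mA$ of network parameters, let
\[
\wZ(\mA)=\E_\Pi\big[\one_\mA\,e^{-\beta(\mL(f)-\mL(F))}\big].
\]
Write $\wZ$ when $\mA$ is the whole space, so that $\Pi_\beta(\mA)=\wZ(\mA)/\wZ$. Let $\mP_\infty$ be the set of all functions.

\begin{proposition}\label{prop:Z}
Assume $\beta,P\to\infty$.
\begin{enumerate}
\item[(a)] Let $n<\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta-o(1)$,
\[
\log\wZ\ge\log\Pi\big(\|f-F_{\le n}\|\le\delta\big)-\frac\beta2\big(\|F_{>n}\|+2\sqrt\delta\big)^2 .
\]
\item[(b)] Assume also that $\lambda\to0$. Let $n\le\infty$ and $\delta\ge0$. Suppose that $f\in\mP_n$ and $\dist(f,F_{\le n})\ge\delta$ on $\mA$. With probability tending to one,
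\[
\log\wZ(\mA)\le\log\Pi(\mA)-\beta\Big(\frac12\|F_{>n}\|^2+\frac{c_0\delta^2}{16}-o(1)\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\|\cdot\|_P$ for the empirical $L^2$ norm. Then
\begin{equation}\label{eq:lossdiff}
\mL(f)-\mL(F)=\frac12\|f-F\|_P^2-\frac\sigma P\sum_\mu\xi_\mu\,(f-F)(x_\mu).
\end{equation}

(a) Let $\Pi'$ be the prior conditioned on $\|f-F_{\le n}\|\le\delta$. By Jensen's inequality it suffices to bound the $\Pi'$-mean of \eqref{eq:lossdiff}. The mean of the noise term is centered and has variance $O(\sigma^2/P)=O(1/\beta)$. By Markov's inequality, $\E_{\Pi'}\|f-F_{\le n}\|_P^2\le\delta$ with probability at least $1-\delta$. Finally, $\|F_{>n}\|_P\to\|F_{>n}\|$ by the law of large numbers. The triangle inequality gives (a).

(b) Let $K=\lambda^{-1/4}$ and set
\[
R=F_{>n}\one\{|F_{>n}|\le c_0K/4\},\qquad G=F-R,\qquad D=f-G .
\]
Then $R\to F_{>n}$ and $G\to F_{\le n}$ in $L^2$. By \eqref{eq:lossdiff}, $\mL(G)-\mL(F)\to\frac12\|F_{>n}\|^2$ in probability. For fixed $f$, integrating out the label noise and using \eqref{eq:temper} gives
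\begin{equation}\label{eq:anneal}
\E_{\rm data}\,e^{-\beta(\mL(f)-\mL(G))}\le\big(\E_xe^{U}\big)^P,\qquad U=\lambda\big(DR-c_0D^2/2\big).
\end{equation}
Let $d$ be large. Where $|D|\le K$, we have $|U|\le\sqrt\lambda$ and $U^2\le\lambda^{3/2}D^2$, so $e^U-1\le\lambda(DR-c_0D^2/4)$. Where $|D|>K$, we have $U\le-\lambda c_0K^2/4$, so $e^U-1\le-\lambda c_0K^2/8$. Put
\[
\widetilde D=D\one\{|D|\le K\},\qquad\mathcal R(f)=\E_x\min\{D^2,K^2\}.
\]
The bound in \eqref{eq:anneal} is then at most $\exp\big[\beta\big(\E_x[\widetilde DR]-c_0\mathcal R(f)/8\big)\big]$.

We claim that $\E_x[\widetilde DR]\le c_0\mathcal R(f)/16+o(1)$, uniformly over $f\in\mP_n$. If $n=\infty$, then $R=0$. If $\mathcal R(f)\ge(16\|F\|/c_0)^2$, the claim follows from the Cauchy--Schwarz inequality. Along any sequence of the remaining $f$, the function $G+\widetilde D$ is bounded in $L^2$ and agrees with $f$ outside a set of probability at most $\mathcal R(f)/K^2\to0$. Lemma \ref{lem:soft} gives $\E_x[(G+\widetilde D)F_{>n}]\to0$, and hence $\E_x[\widetilde DR]\to0$. This proves the claim.

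On $\mA$ we have $\mathcal R(f)\ge\dist(f,G)^2\ge\delta^2-o(1)$. Integrating \eqref{eq:anneal} over $\mA$ and applying Markov's inequality gives (b).
\end{proof}

\section{Analysis of Evidence and Posterior}

\subsection{Derivation of Theorem \ref{thm:prior}}

The ball of radius $\delta$ about $F$ contains a ball of fixed positive radius about $F_{\le n}$. So \eqref{eq:smallball} gives the lower bound on the probability.

Conversely, $\|f-F\|\le\delta$ implies
\[
\E_x[fF_{>n-1}]\ge\|F_{>n-1}\|\big(\|F_{>n-1}\|-\delta\big)>0 .
\]
By Lemma \ref{lem:soft}, no such $f$ lies in $\mP_{n-1}$ when $d$ is large. The upper bound follows from \eqref{eq:notflat} and Proposition \ref{prop:upper}(a). \qed

\subsection{Derivation of Theorem \ref{thm:post}}

Here $\beta=(\kappa+o(1))\Lambda$. Let $\mF_*=\min_n\mF_\kappa(n)$, which is also the infimum over finite $n$.

\medskip\noindent\textbf{Evidence.} Combine Proposition \ref{prop:Z}(a) with \eqref{eq:smallball}, let $\delta\to0$, and optimize over finite $n$. With probability tending to one,
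\begin{equation}\label{eq:Zlower}
\log\wZ\ge-\beta(\mF_*+o(1)).
\end{equation}
Fix a large integer $M$. For $n<M$, let $\mC_n$ be the set of parameters for which $n$ is the smallest index with $f\in\mP_n$. Let $\mC_M$ consist of the remaining parameters. By \eqref{eq:notflat} and Proposition \ref{prop:upper}(a),
\[
\log\Pi(\mC_n)\le-\beta\Big(\frac{b_n^2}{4\kappa}-o(1)\Big),\qquad0\le n\le M .
\]
Apply Proposition \ref{prop:Z}(b) to $\mC_n$ with index $n$ when $n<M$, and to $\mC_M$ with index $\infty$. With probability tending to one,
\begin{equation}\label{eq:classes}
\log\wZ(\mC_n)\le-\beta\big(\mF_\kappa(n)-o(1)\big)\quad(n<M),\qquad
\log\wZ(\mC_M)\le-\beta\Big(\frac{b_M^2}{4\kappa}-o(1)\Big).
\end{equation}
Since $b_M^2/(4\kappa)\to\mF_\kappa(\infty)\ge\mF_*$ as $M\to\infty$, part (i) follows.

\medskip\noindent\textbf{Predictive posterior.} Suppose all minimizers give the function $F_*$. Fix $\delta>0$ and let $\mA=\{\dist(f,F_*)\ge\delta\}$.

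Consider $n<M$. If $F_{\le n}\ne F_*$, then $\mF_\kappa(n)>\mF_*$. If $F_{\le n}=F_*$, then Proposition \ref{prop:Z}(b) improves the rate for $\mA\cap\mC_n$ in \eqref{eq:classes} by $c_0\delta^2/16$. The same alternative holds for $\mC_M$ with the index $\infty$. So for large $M$, each of the sets $\mA\cap\mC_n$, $0\le n\le M$, has a rate strictly larger than $\mF_*$. Comparing with \eqref{eq:Zlower} gives $\Pi_\beta(\mA)\to0$ in probability.

As a function of $1/\kappa$, the quantity $\mF_*$ is a minimum of affine functions. It is therefore concave, and differentiable outside a countable set. At a point of differentiability, all minimizers have the same slope $b_n^2/4$. They then have the same $\|F_{>n}\|$ and hence the same $F_{\le n}$. This proves (ii).

\medskip\noindent\textbf{Hidden layers.} Let $n$ be as in (iii), and take $M>n$ large. By \eqref{eq:Zlower} and \eqref{eq:classes}, $\Pi_\beta(\mC_n)\to1$ in probability.

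Let $\mathcal B$ be the set of parameters for which the event in Proposition \ref{prop:upper}(c) holds with $x$-probability greater than $1/\log d$. By Markov's inequality, $\Pi(\mathcal B)\le e^{-(b_n^2/4+c)\Lambda}\log d$. Proposition \ref{prop:Z}(b), applied to $\mathcal B\cap\mC_n$, then shows that $\Pi_\beta(\mathcal B)\to0$ in probability.

Since the minimizer is unique, $F_{\le n}$ has degree exactly $n$, so $\Delta_u^nF_{\le n}$ is a nonzero constant. By (ii) and the translation estimate in the proof of Lemma \ref{lem:soft}, $\Delta_u^nf(x)$ converges to this constant under the posterior. Thus the first condition in Proposition \ref{prop:upper}(c) holds with probability tending to one. The second must then fail with probability tending to one. As $\zeta>0$ is arbitrary, (iii) follows. \qed

\subsection{Derivation of Corollary \ref{cor:curves}}

Here $b_n=(1-\gamma/n)_+$. For small $\kappa$, every minimizer has $b_n=0$, which gives (i). For (ii), compare $\mF_\kappa(0)=1/2$ with $\mF_\kappa(n)=b_n^2/(4\kappa)$.

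For (iii), note that
\[
\mF_\kappa(n)-\mF_\kappa(\infty)=\frac12\|F_{>n}\|^2-\frac{1-b_n^2}{4\kappa},\qquad1-b_n^2\asymp\frac1{n+1} .
\]
If $k\le1$, this difference is positive for every finite $n$ once $\kappa$ is large.

If $k>1$, taking $n$ to be a large multiple of $\kappa^{1/(k-1)}$ makes the difference at most $-c\kappa^{-k/(k-1)}$. At a minimizer, the term $(1-b_n^2)/(4\kappa)$ is therefore at least $c\kappa^{-k/(k-1)}$ and at least $\frac12\|F_{>n}\|^2$. These two inequalities force $n\asymp\kappa^{1/(k-1)}$. So the minimizers are finite and unbounded, and $\|F_{>n}\|^2\asymp\kappa^{-k/(k-1)}$. \qed

\subsection{Derivation of Theorem \ref{thm:fixed}}

(i) Under the prior, the conditional mean of $|\Phi_\ell(x)|^2$ is at most $(1+C/L)|\Phi_{\ell-1}(x)|^2+C/L$. Hence $\E_\Pi f(x)^2\le C(1+|x|^2/d)$. By Jensen's inequality and the law of large numbers, $Z_\beta\ge e^{-CP}$ with probability tending to one. On this event, \eqref{eq:notflat} gives
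\[
\Pi_\beta(f\notin\mP_{n-1})\le e^{CP}p_n\log d .
\]
If $b_n>0$ and $P\le c\Lambda$ with $c$ small, this tends to zero by Proposition \ref{prop:upper}(a). If $\rho<\rho_n$, it tends to zero by Proposition \ref{prop:upper}(b), applied with an exponent between $\rho$ and $\rho_n$.

It remains to see that $\dist(f,F)$ is bounded below on $\mP_{n-1}$ for large $d$. Otherwise, along a sequence, $\Delta_{ru}^nf$ would converge in probability both to $0$ and to $\Delta_r^nF$. The latter is a nonzero multiple of $r^n$, a contradiction.

(ii) We claim that $\log\Pi(\|f-F\|\le\delta)=-o(P)$ for every $\delta>0$. If $P/\Lambda\to\infty$, which includes the case $\rho>\gamma$, this follows from \eqref{eq:smallball}. Otherwise $\rho_n<\rho\le\gamma$ and $\omega\to0$. Then Proposition \ref{prop:lower} applies with $b=0$ and an exponent strictly between $\rho_n$ and $\rho$, and the claim again follows.

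By Proposition \ref{prop:Z}(a), $\log\wZ\ge-o(P)$ with probability tending to one. On the other hand, \eqref{eq:anneal} with $G=F$ and $R=0$ holds for any $\lambda$ satisfying \eqref{eq:temper}. It gives
\[
\E_{\rm data}\,\wZ\big(\dist(f,F)\ge\delta\big)\le\sup_{\dist(f,F)\ge\delta}\Big(\E_xe^{-\lambda c_0(f-F)^2/2}\Big)^P\le e^{-c\delta^2P}.
\]
Markov's inequality now shows that $\Pi_\beta(\dist(f,F)\ge\delta)\to0$ in probability. \qed

\begin{thebibliography}{GMMM21}

\bibitem[ABH26]{ABH26} L.~Andreis, F.~Bassetti, and C.~Hirsch. LDP for the covariance process in fully connected neural networks. \emph{Electronic Journal of Probability}, 31, 2026. arXiv:2505.08062.

\bibitem[BCG+26]{B26} P.~Baglioni, A.~Corti, M.~Gherardi, A.~Ingrosso, C.~Keup, R.~Pacelli, and P.~Rotondo. Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680, 2026.

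\bibitem[BPY19]{BPY19} A.~Bhattacharya, D.~Pati, and Y.~Yang. Bayesian fractional posteriors. \emph{Annals of Statistics}, 47, 2019.

\bibitem[CKZ23]{CKZ23} H.~Cui, F.~Krzakala, and L.~Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. In \emph{ICML}, 2023.

\bibitem[CTBB25]{CTBB25} F.~Camilli, D.~Tieplova, E.~Bergamin, and J.~Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. In \emph{COLT}, 2025. arXiv:2505.03577.

\bibitem[GMMM21]{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49, 2021.

\bibitem[HJ26]{HJ26} B.~Hanin and T.~Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

\bibitem[HN20]{HN20} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376, 2020.

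\bibitem[HZ23]{HZ23} B.~Hanin and A.~Zlokapa. Bayesian interpolation with deep linear networks. \emph{Proceedings of the National Academy of Sciences}, 120, 2023.

\bibitem[HZ24]{HZ24} B.~Hanin and A.~Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630, 2024.

\bibitem[LLPS93]{LLPS93} M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.

\bibitem[LNR22]{LNR22} M.~Li, M.~Nica, and D.~Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. In \emph{NeurIPS}, 2022.

\bibitem[PTZ26]{PTZ26} K.~Papagiannouli, D.~Trevisan, and G.~P.~Zitto. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.

\bibitem[RDR25]{RDR25} N.~Rubin, O.~Davidovich, and Z.~Ringel. Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165, 2025.

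\bibitem[RSR24]{RSR24} N.~Rubin, I.~Seroussi, and Z.~Ringel. Grokking as a first order phase transition in two layer networks. In \emph{ICLR}, 2024.

\bibitem[SST92]{SST92} H.~S.~Seung, H.~Sompolinsky, and N.~Tishby. Statistical mechanics of learning from examples. \emph{Physical Review A}, 45, 1992.

\bibitem[ZBM22]{ZBM22} G.~Zhang, A.~Botev, and J.~Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. In \emph{ICLR}, 2022.

\end{thebibliography}

\end{document}
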